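# Computational limits of imputation under single index models with normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-index nearest neighbour imputation needs an estimate of the index, for which SIR and SAVE have been proposed. We ask whether ignorable nonresponse can hide the index, and at what cost to the estimated mean. We assume $d$ standard normal covariates, a bounded response with an $L$-Lipschitz link, an unknown response probability of at least $p_0$, and sample size $d^\alpha$, where $\alpha>1$ and $2\alpha$ is not an integer. Exhaustive search is then consistent. We give a polynomial-time donor imputation whose worst-case error is asymptotically at most $Lb_k+\varepsilon$, where $k=\lfloor2\alpha\rfloor$ and $b_k$ is the value of a one-dimensional moment problem. If the bound on the response is large enough, low-degree polynomial and statistical query estimators cannot do better than $Lb_k-\varepsilon$. We prove that $b_k\sim\pi(8k)^{-1/2}(1-\sqrt{p_0})/(1+\sqrt{p_0})$. For monotone or U-shaped links, the error of our method can be made arbitrarily small.

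**Keywords:** Curse of dimensionality; imputation; low-degree polynomials; moment problem; SAVE; SIR; statistical queries

## 1. Introduction

Let $(x_i,y_i,a_i)$, $i=1,\dots,n$, be independent copies of $(x,y,a)$. The $d$-dimensional covariate $x$ is always observed, and the response $y$ is observed only when $a=1$. The parameter of interest is $\theta=E(y)$. Nearest neighbour imputation fills in each missing value from a respondent with similar covariates (Chen & Shao, 2000). To avoid the curse of dimensionality, Shao and Wang (2019) assume a single index model and match on $\hat\beta'x$, where $\hat\beta$ comes from sliced inverse regression (SIR; Li, 1991) or sliced average variance estimation (SAVE; Cook & Weisberg, 1991). Their theory keeps $d$ fixed and assumes that $\hat\beta$ is root-$n$ consistent.

Ignorable nonresponse does not change the regression of $y$ on $x$. It does change the distribution of $x$ given $y$, which is what SIR and SAVE use. Can it hide the index from these methods and from their higher order versions? If so, how well can the mean still be estimated? We study these questions under the following assumptions, with fixed constants $L>0$, $M>0$ and $0<p_0<1$.

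(A1) $x\sim N(0,I_d)$, $|y|\le M$, and $E(y\mid x)=\mu(\beta'x)$ for an unknown unit vector $\beta$ and an unknown $L$-Lipschitz function $\mu$.

(A2) $P(a=1\mid x,y)=p(x)\ge p_0$, where $p$ is an unknown measurable function.

(A3) $d\to\infty$ and $n=\lfloor d^\alpha\rfloor$, where $k/2<\alpha<(k+1)/2$ for a fixed integer $k\ge2$.

The risk $R(\hat\theta)$ of an estimator is its largest root mean squared error over the distributions satisfying (A1) and (A2).

With unlimited computation, the risk can be made to vanish. The regression functions in (A1) have a $\delta$-net in $L^2$ of size $\exp(C_\delta d)$. Minimise the respondents' sum of squares over this net. By Hoeffding's inequality and $d/n\to0$, the fitted function has mean squared $L^2$ error at most $\delta^2/p_0+o(1)$. Its integral under $N(0,I_d)$ estimates $\theta$ at least as well.

This search takes exponential time. To describe what can be done quickly, let $Z\sim N(0,1)$. Let $\mathcal F_k$ be the set of pairs consisting of a measurable $p:\mathbb R\to[p_0,1]$ and a 1-Lipschitz $g:\mathbb R\to\mathbb R$ such that, with $\bar p=Ep(Z)$,

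$$E[\{p(Z)-\bar p\}P(Z)]=E\{p(Z)g(Z)P(Z)\}=0\tag{1}$$

for every polynomial $P$ of degree at most $k$. Define

$$b_k=\sup\{Eg(Z):(p,g)\in\mathcal F_k\}.\tag{2}$$

Thus $b_k$ is the largest bias of the respondent mean that leaves no trace in moments of order at most $k$.

We show that a polynomial-time imputation method comes arbitrarily close to risk $Lb_k$, although $p(x)$ may depend on all $d$ covariates. For large $M$, we prove the same value as a lower bound for two standard classes of estimators. We then show that, as $\alpha\to\infty$,

$$Lb_k\sim\frac{\pi L}{4}\cdot\frac{1-\sqrt{p_0}}{1+\sqrt{p_0}}\left(\frac{\log d}{\log n}\right)^{1/2}.$$

For these classes, a small error $\varepsilon$ therefore requires $d^{\,cL^2/\varepsilon^2}$ observations, with $c>0$ depending on $p_0$.

Dimension reduction with responses missing at random has been studied for fixed $d$, for example by Ding and Wang (2011). The closest work on computation concerns complete data, where estimating the mean is trivial. Damian et al. (2024) show that the sample size needed to find a single index is of order $d^{k^*/2}$ for $k^*\ge2$, where $k^*$ is the order of the first informative inverse moment. Their lower bounds are for the two classes used here. Diakonikolas, Iakovidis, Kane and Zarifis (2025), Diakonikolas, Iakovidis, Kane and Ren (2025) and Damian et al. (2025) learn multi-index models by enlarging a subspace with conditional Hermite moments. We borrow that scheme, and from the last paper the use of unfolded tensors.

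Our lower bound calculations follow Feldman et al. (2017), Diakonikolas et al. (2017), Kunisky et al. (2019) and Damian et al. (2024). Moment matching also determines the order of the exponent in agnostic learning (Diakonikolas et al., 2021), and periodic hard instances appear in Bruna et al. (2021). For missing data, Verchand et al. (2026) find computational gaps when missingness is not at random. To our knowledge, the gap for a mean under ignorable nonresponse, the matching bounds at $Lb_k$ and the evaluation of $b_k$ are new.

Section 2 gives the method and the two bounds. Section 3 evaluates $b_k$.

## 2. Method and theory

Let $H_j$ be the Hermite polynomials, orthonormal under $N(0,1)$. Let $\mathbf H_j(w)$ be the symmetric tensor satisfying $\langle\mathbf H_j(w),u^{\otimes j}\rangle=H_j(u'w)$ for unit vectors $u$. For standard normal $w$, tensors of different orders are uncorrelated, and

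$$E\langle\mathbf H_j(w),S\rangle^2\le\|S\|_F^2\quad\text{for every tensor }S.\tag{3}$$

Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will denote the operator norm. We regard a tensor as a matrix whose rows are indexed by its first subscript.

Fix an integer $J\ge2$. A subspace $V$ of dimension at most $J^2$, with a chosen orthonormal basis, defines imputation classes as follows. Cut $[-J,J]^{\dim V}$ into cubes of side $J^{-2}$, and classify each unit by the cube containing its coordinates in $V$. Units outside all cubes form one more class. When $V=\{0\}$, there is a single class, which we count as a cube. The class probabilities $P(C)$ are known and are bounded below by a constant depending only on $J$.

Let $w$ be the coordinates of $x$ in $V^\perp$. This vector is standard normal and independent of the class. For each class $C$, each $f\in\{a,\,ay/M\}$ and each $j=1,\dots,k$, put

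$$T_{C,f,j}=E\{f\,1_C\,\mathbf H_j(w)\},\qquad \Gamma(V)=\sum_{C,f,j}\frac{T_{C,f,j}T_{C,f,j}'}{P(C)}.$$

The terms with $j=1$ and $j=2$ are within-class analogues of the SIR and SAVE matrices. Bessel's inequality within each class gives $\operatorname{tr}\Gamma(V)\le2$.

The method has three steps.

1. Set aside $2J$ disjoint subsamples of size $m=\lfloor n/\log n\rfloor$, and let $V_0=\{0\}$.
2. For $i=0,\dots,J-1$, estimate each $T_{C,f,j}$ for $V_i$ by its averages $A$ and $B$ over two unused subsamples. Form $\hat\Gamma_i$ by replacing each $TT'$ in $\Gamma(V_i)$ with $(AB'+BA')/2$. Obtain $V_{i+1}$ by adding to $V_i$ the eigenvectors for the $J$ largest eigenvalues of $\hat\Gamma_i$.
3. Draw $r$ uniformly from $\{0,\dots,J-1\}$ and use the classes of $V_r$. Impute each nonrespondent from a random donor, drawn among the respondents in its class that were not set aside. Impute 0 if there is none.

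Step 3 is nearest neighbour imputation on rounded projections, with ties broken at random. Let $\hat\theta_I$ be the average of the $n$ observed and imputed values. For fixed $J$ and $k$, it is computed in time polynomial in $d$.

**Theorem 1.** *Assume (A1)–(A3). For every $\varepsilon>0$ and all sufficiently large fixed $J$,*

$$\limsup_{d\to\infty}R(\hat\theta_I)\le Lb_k+\varepsilon.$$

*If the risk is taken only over links such that $\mu-c$ changes sign at most $k$ times for every constant $c$, the bound holds with $b_k$ replaced by 0.*

Monotone and U-shaped links satisfy the last condition with $k=2$. For them, first and second moments suffice under every response mechanism in (A2). The proof uses two lemmas.

**Lemma 1.** *For fixed $J$, $E\|\hat\Gamma_i-\Gamma(V_i)\|\to0$ uniformly over (A1)–(A2).*

**Proof.** Condition on $V_i$ and fix $(C,f,j)$. Write $\xi=f1_C\mathbf H_j(w)$ and $T=E\xi$. By (3), $E(u'\xi v)^2\le|u|^2|v|^2$, and the same holds with $\mathbf H_j(w)$ in place of $\xi$. Hence, for a fixed matrix $S$,

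$$\|E\,\xi S'S\xi'\|\le\|S\|_F^2,\qquad\|E\,S\xi'\xi S'\|\le d\|S\|^2,\qquad E\|\mathbf H_j(w)S'\|_F^2\le d\|S\|_F^2.$$

Let $\lesssim$ hide constants and powers of $\log d$. For independent centred matrices $X_l$ of size polynomial in $d$, Theorem I of Tropp (2016) gives

$$E\Big\|\sum X_l\Big\|^2\lesssim\Big\|\sum EX_lX_l'\Big\|+\Big\|\sum EX_l'X_l\Big\|+E\max_l\|X_l\|^2.$$

By Gaussian hypercontractivity, the $L^q$ norm of $\|\mathbf H_j(w)S'\|_F$ is at most $q^{j/2}$ times its $L^2$ norm. Taking $q=2\log m$ gives $E\max_{l\le m}\|\xi_lS'\|^2\lesssim d\|S\|_F^2$. Since $d\le m$ for large $d$,

$$E\|(A-T)S'\|^2\lesssim(\|S\|_F^2+d\|S\|^2)/m.\tag{4}$$

The same bound holds with $B$ in place of $A$.

We have $\|T\|_F\le1$ and $E\|B\|_F^2\le1+d^j/m$. Taking $S$ to be the identity in (4) gives $E\|B\|^2\lesssim1+(d+d^{j-1})/m$. Now write

$$AB'-TT'=(A-T)B'+T(B-T)'.$$

Apply (4) to the first term conditionally on $B$, and to the transpose of the second with $S=T$. This yields

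$$E\|AB'-TT'\|^2\lesssim d/m+(d^j+d^2)/m^2.$$

By (A3), the right side is at most a negative power of $d$. The number of terms in $\Gamma$ and the factors $1/P(C)$ are bounded. ∎

**Lemma 2.** *Let $p:\mathbb R\to[p_0,1]$ be measurable, and let $g$ be 1-Lipschitz with $E(pg)=0$, all functions being evaluated at $Z$. Then $|Eg|\le1/p_0$. For every $\varepsilon>0$ there is $K=K(\varepsilon,k,p_0)$ such that*

$$|Eg|\le b_k+\varepsilon+K\sum_{j=1}^k\{|E(pH_j)|+|E(pgH_j)|\}.$$

*If $g$ changes sign at most $k$ times, $b_k$ can be replaced by 0.*

**Proof.** The first claim follows from $Eg=E[\{g-g(0)\}(1-p/\bar p)]$. The condition $E(pg)=0$ also gives $|g(0)|\le1/p_0$.

If no $K$ works, there are pairs $(p_l,g_l)$ with $|Eg_l|>b_k+\varepsilon$ for which the sum tends to 0. Along a subsequence, $p_l\to p$ weak* in $L^\infty$, and $g_l\to g$ locally uniformly with $|g_l(t)|\le1/p_0+|t|$. The limit belongs to $\mathcal F_k$ and has $|Eg|\ge b_k+\varepsilon$. This contradicts (2), since $\mathcal F_k$ is invariant under $g\mapsto-g$.

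For the last claim, argue in the same way with 0 in place of $b_k$. The limit $g$ also changes sign at most $k$ times, so $gP\ge0$ for some nonzero polynomial $P$ of degree at most $k$. Then (1) forces $g=0$, again a contradiction. ∎

**Proof of Theorem 1.** The subsamples set aside are a vanishing fraction of the data, and the class probabilities are bounded below. Given $V=V_r$, it follows that $\hat\theta_I-\theta-\mathrm{bias}(V)\to0$ in mean square, uniformly, where

$$\mathrm{bias}(V)=\sum_CP(C)\{E(y\mid C,a=1)-E(y\mid C)\}.$$

We first bound this for a fixed $V$. Write the component of $\beta$ in $V^\perp$ as $su$, with $0\le s\le1$ and $|u|=1$. Put $Z=u'w$ and $\gamma_{C,f,j}=E\{fH_j(Z)\mid C\}$. Then

$$\sum_{C,f,j}P(C)\gamma_{C,f,j}^2\le u'\Gamma(V)u.\tag{5}$$

A cube $C$ has diameter at most $1/J$. On it, $\mu(\beta'x)$ is therefore within $L/J$ of $\mu_C(Z)=\mu(t_C+sZ)$ for a constant $t_C$. Define

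$$p_C(Z)=E\{p(x)\mid C,Z\},\qquad c_C=\frac{E(p_C\mu_C)}{Ep_C},\qquad g_C=\frac{\mu_C-c_C}{Ls},$$

with $g_C=0$ if $s=0$. The pair $(p_C,g_C)$ satisfies the conditions of Lemma 2, and $|c_C|\le M$. By (A2),

$$|E(y\mid C,a=1)-E(y\mid C)|\le Ls|Eg_C|+2L/J.$$

Moreover, $E(p_CH_j)=\gamma_{C,a,j}$ and

$$Ls|E(p_Cg_CH_j)|\le M|\gamma_{C,ay/M,j}|+M|\gamma_{C,a,j}|+L/J.$$

If $s\le\varepsilon$, use the first bound of Lemma 2. If $s>\varepsilon$, use the second, together with (5), the Cauchy–Schwarz inequality and $1<s/\varepsilon$. The class outside the cubes has probability at most $2J^2e^{-J^2/2}$. In both cases,

$$|\mathrm{bias}(V)|\le Lb_k+L\varepsilon/p_0+K'\big[s\{u'\Gamma(V)u\}^{1/2}+1/J\big],\tag{6}$$

where $K'$ depends only on $\varepsilon,k,L,M$ and $p_0$.

It remains to bound the term in square brackets for $V=V_r$. Let $s_i,u_i$ correspond to $V_i$. Let $e_i=\|\hat\Gamma_i-\Gamma(V_i)\|$, and let $\Pi_i$ be the projection on the $J$ added eigenvectors. Since $\Gamma(V_i)$ is positive semidefinite with trace at most 2, the largest eigenvalue of $\hat\Gamma_i$ is at most $2+e_i$, and the $(J+1)$th is at most $2/J+e_i$. Hence

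$$u_i'\Gamma(V_i)u_i\le2|\Pi_iu_i|^2+2/J+2e_i.$$

Also $s_i^2|\Pi_iu_i|^2=s_i^2-s_{i+1}^2$. Multiplying by $s_i^2$, averaging over $i$ and using Lemma 1, we obtain

$$E\{s_r^2\,u_r'\Gamma(V_r)u_r\}\le4/J+o(1).$$

By (6), $\limsup R(\hat\theta_I)\le Lb_k+L\varepsilon/p_0+3K'J^{-1/2}$. Since $\varepsilon$ is arbitrary, the first claim follows. Under the sign change condition, every $g_C$ changes sign at most $k$ times, and the last part of Lemma 2 gives the second claim. ∎

We turn to lower bounds. Write $z_i=(a_i,a_iy_i)$ for the observed part of the response.

A *polynomial estimator of degree $D$* is a polynomial of total degree at most $D$ in the entries of $x_1,\dots,x_n$, whose coefficients are arbitrary functions of $z_1,\dots,z_n$.

A *statistical query estimator* sees the data only through adaptively chosen bounded functions $q(x,z)$. For each, it receives a number within one standard error, $\{\operatorname{Var}(q)/n\}^{1/2}$, of $Eq$. It may be randomised, and its risk is also maximised over the permitted answers.

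**Theorem 2.** *Assume (A1)–(A3). Let $0<c<1/2-\alpha/(k+1)$ and $0<\varepsilon<Lb_k$. If $M$ is sufficiently large, then*

$$\liminf_{d\to\infty}R(\hat\theta)\ge Lb_k-\varepsilon$$

*for every sequence of*

*(i) polynomial estimators of degree at most $d^c$, or*

*(ii) statistical query estimators making at most $\exp(d^c)$ queries.*

*The proof uses one model with a constant link and a family of models with the following properties. The response takes two values. The link and the response probability are smooth functions of $\beta'x$ that do not depend on $d$. The vector $E(x\mid y)$ is a nonzero multiple of $\beta$, but the distribution of $x$ given $z$ has the same moments up to order $k$ as $N(0,I_d)$.*

In this family, SIR would find $\beta$ from complete data as soon as $n/d\to\infty$. After nonresponse, the population SIR and SAVE matrices are both zero. The smoothness and ignorability conditions of Shao and Wang (2019) therefore do not ensure that these methods satisfy their condition (A8), even for fixed $d$.

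Let $\phi$ be the standard normal density. Let $h_0,h_1,\dots$ be the Hermite functions, orthonormal in $L^2(dt)$, with $h_0\propto\phi$. The span of $h_0,\dots,h_k$ is $\{P\phi:\deg P\le k\}$. Thus (1) says that $p-\bar p$ and $pg$ are orthogonal to $h_0,\dots,h_k$ in $L^2(dt)$. We use the standard bounds

$$\|h_j\|_\infty\le1,\qquad\|h_j'\|_\infty\le\sqrt{2(j+1)},\qquad\|h_j\|_1\le C\sqrt{j+1}.$$

The next lemma turns approximate solutions of (1) into exact ones.

**Lemma 3.** *Let $\tilde p$ take values in $[p_0+\eta,1-\eta]$, let $\tilde g$ be bounded and 1-Lipschitz, and let $\bar p$ be a constant. Put*

$$\Delta_1=\max_{j\le k}\Big|\int(\tilde p-\bar p)h_j\Big|,\qquad\Delta_2=\max_{j\le k}\Big|\int\tilde p\tilde gh_j\Big|.$$

*If $(k+1)\Delta_1<\eta$, there are $\psi,\chi$ in the span of $h_0,\dots,h_k$ such that $p=\tilde p-\psi$ and $g=(\tilde g-\chi)/(1+\|\chi'\|_\infty)$ form a pair in $\mathcal F_k$, with $\sup p<1$ and*

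$$\|\chi\|_\infty+\|\chi'\|_\infty\le3(k+1)^{3/2}(\Delta_2+\|\tilde g\|_\infty\Delta_1)/p_0.$$

**Proof.** Take $\psi=\sum_{j\le k}\{\int(\tilde p-\bar p)h_j\}h_j$. Then $\|\psi\|_\infty<\eta$, and $p-\bar p$ is orthogonal to $h_0,\dots,h_k$.

By Bessel's inequality, the vector $(\int p\tilde gh_j)_{j\le k}$ has length at most $\sqrt{k+1}\,(\Delta_2+\|\tilde g\|_\infty\Delta_1)$. The matrix $(\int ph_ih_j)_{i,j\le k}$ has eigenvalues at least $p_0$. Solve $\int p\chi h_j=\int p\tilde gh_j$, $j\le k$, for the coefficients of $\chi$, and apply the bounds on $h_j$ and $h_j'$. ∎

**Proof of Theorem 2.** *The hard models.* Start with $(p,g)\in\mathcal F_k$ such that $LEg>Lb_k-\varepsilon$. Since $Eg>0$, $p$ is not constant, and so $p_0<\bar p<1$.

Truncate $g$ at a high level, and replace $p$ by $\bar p+(1-\eta)(p-\bar p)$ with $\eta$ small. Then convolve both functions with a smooth kernel of small width. Shrinking $p$ preserves its constraint in (1), so $\Delta_1\to0$ with the width. By dominated convergence, $\Delta_2$ can be made as small as we wish. Lemma 3 gives a smooth pair, again denoted $(p,g)$, with $g$ bounded, $\sup p<1$ and $\theta_*=LEg>Lb_k-\varepsilon$.

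We may also assume that $E\{Zg(Z)\}\ne0$. To see this, suppose that $E\{Z\psi(Z)\}=0$ for every smooth compactly supported $\psi$ satisfying $E(p\psi P)=0$ for all $P$ of degree at most $k$. By linear algebra, $t=p(t)P(t)$ for one such $P$. Since $p$ is bounded above and below, $P$ is then a multiple of $t$ and $p$ is constant, which is false. So we can add a small multiple of a suitable $\psi$ to $g$ and rescale.

Take $M\ge2L\|g\|_\infty$. Under $P_\beta^\pm$, let $y\in\{-M,M\}$ have conditional mean $\pm Lg(\beta'x)$, and let the response probability be $p(\beta'x)$. Then $\theta=\pm\theta_*$, and $E(x\mid y)$ is a nonzero multiple of $\beta$. Under $Q$, let $x,y,a$ be independent, with $y$ uniform on $\{-M,M\}$ and $P(a=1)=\bar p$. Then $\theta=0$.

With $t=\beta'x$, the likelihood ratio of $(x,z)$ under $P_\beta^\pm$ relative to $Q$ is

$$\ell_\beta=(1-a)\frac{1-p(t)}{1-\bar p}+a\,\frac{p(t)\{1\pm Lg(t)y/M^2\}}{\bar p}.$$

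It is bounded above, and bounded below by some $\ell_0>0$. By (1),

$$\ell_\beta=1+\sum_{j>k}\lambda_j(z)H_j(\beta'x),$$

which proves the claim about moments. Let $c_j=E_Q\lambda_j^2$ and $K_0=\sum_jc_j<\infty$. For unit vectors $\beta,\beta_*$ with $\rho=\beta'\beta_*$, and a fixed choice of sign,

$$E_Q(\ell_\beta-1)(\ell_{\beta_*}-1)=\sum_{j>k}c_j\rho^j.\tag{7}$$

*Part (i).* Let $\beta$ be uniform on the sphere, and let $\bar\ell$ be the average over $\beta$ of the likelihood ratio of the whole sample. Let $\bar\ell_D$ be its projection in $L^2(Q)$ on the polynomial estimators of degree $D=\lfloor d^c\rfloor$.

Expand the product over observations as in (7), and let $s$ count the observations that contribute a nonconstant term. For independent uniform $\beta,\beta_*$, we have $E|\rho|^l\le(l/d)^{l/2}$ when $l\ge2$. Therefore

$$E_Q(\bar\ell_D-1)^2\le\sum_{1\le s\le D/(k+1)}\binom nsK_0^s\,E|\rho|^{s(k+1)}\le\exp\{nK_0(D/d)^{(k+1)/2}\}-1\to0.$$

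Since $E_Q\hat\theta^2\le R(\hat\theta)^2$, the mean of $\hat\theta$ under either mixture differs from $E_Q\hat\theta$ by $o(1)R(\hat\theta)$. These two means are also within $R(\hat\theta)$ of $\theta_*$ and $-\theta_*$, respectively. Hence $2\theta_*\le\{2+o(1)\}R(\hat\theta)$.

*Part (ii).* Choose $N=\lceil\exp(d^{2c}/8)\rceil$ unit vectors whose pairwise inner products are at most $d^{c-1/2}$ in absolute value. Independent uniform vectors have this property with positive probability.

Fix a query $q$ and a sign of the model. Since $\ell_\beta\ge\ell_0$, the variance of $q$ under $P_\beta^\pm$ is at least $\ell_0\operatorname{Var}_Q(q)$. Suppose that, for $s$ of the $N$ vectors, the mean of $q$ exceeds $E_Qq$ by more than one standard error. Summing over these vectors and using the Cauchy–Schwarz inequality and (7), we get

$$s^2\ell_0/n\le K_0\{s+s^2d^{-(k+1)(1/2-c)}\}.$$

As $(k+1)(1/2-c)>\alpha$, this forces $s=O(n)$. The same holds for deviations below $E_Qq$.

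Now answer each query by $E_Qq$ whenever that is permitted, and by its true mean otherwise. Fix the random seed of the estimator. For all but $O\{n\exp(d^c)\}=o(N)$ of the vectors, and for both signs, every answer equals its value under $Q$. In these cases the estimator returns the same number, and its squared error averaged over the two signs is at least $\theta_*^2$. Averaging over the vectors and the seed gives $R(\hat\theta)^2\ge\{1-o(1)\}\theta_*^2$. ∎

## 3. Size of the limiting error

**Theorem 3.** *For $0<p_0<1$, we have $b_k>0$ for every $k$, and*

$$\lim_{k\to\infty}\sqrt k\,b_k=\frac{\pi}{\sqrt8}\cdot\frac{1-\sqrt{p_0}}{1+\sqrt{p_0}}.$$

The proof shows that the constraints (1) remove exactly the frequencies below about $\sqrt{2k}$ from the response probability. An asymptotically worst mechanism is a square wave at that frequency with overall response rate $\sqrt{p_0}$, paired with a triangular link.

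We need the second order case of an inequality of Hörmander (1954). Let $G$ be a bounded real function whose Fourier transform vanishes on $(-1,1)$, and suppose that $-v_-\le G''\le v_+$. Then $G$ lies between the minimum and the maximum of $G_*$, the $2\pi$-periodic function of mean zero whose second derivative is $v_+$ on one arc and $-v_-$ on the rest of the period.

Put $\kappa=v_-v_+/(v_-+v_+)$. The derivative $G_*'$ is a triangular wave of height $\pi\kappa$ that is positive on half the period. Hörmander's inequality thus gives

$$\sup G-\inf G\le\pi^2\kappa/2.$$

A standard argument in approximation theory (see Korneichuk, 1991) turns this into a bound on the average of $|G'|$. On a bounded component of $\{G'\ne0\}$ of length $l$, the bounds on $G''$ give $\int|G'|\le\kappa l^2/2$. On any component, $\int|G'|\le\pi^2\kappa/2$. The smaller of these two bounds is at most $\pi\kappa l/2$, and at most two components meet $[0,U]$ without lying inside it. Therefore

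$$\frac1U\int_0^U|G'|\le\frac{\pi\kappa}2+\frac{\pi^2\kappa}U.\tag{8}$$

We shall take $v_-=\bar p-p_0$ and $v_+=1-\bar p$. Then

$$\frac\kappa{\bar p}=\frac{(\bar p-p_0)(1-\bar p)}{(1-p_0)\bar p}\le\frac{1-\sqrt{p_0}}{1+\sqrt{p_0}},\tag{9}$$

with equality at $\bar p=\sqrt{p_0}$.

**Proof of Theorem 3.** Fix $0<\eta<1$. Positive constants $c$ and $C$ below do not depend on $k$.

*Upper bound.* Take any sequence of pairs $(p,g)\in\mathcal F_k$. Passing to a subsequence, we may assume that $\bar p$ converges, and we define $\kappa$ by its limit. Put $v=p-\bar p$, $f=v\phi$ and $F(t)=\int_{-\infty}^tf$. Then $F$ has Gaussian tails, uniformly in $k$, and integration by parts gives

$$Eg=-\frac1{\bar p}\int gf\le\frac1{\bar p}\int|F|.\tag{10}$$

The generating function of the Hermite functions gives

$$e^{i\xi t}h_0(t)=e^{-\xi^2/4}\sum_{j\ge0}\frac{(i\xi/\sqrt2)^j}{\sqrt{j!}}\,h_j(t).$$

The squared moduli of the coefficients are Poisson probabilities with mean $\xi^2/2$. Let $\omega=(1-\eta)\sqrt{2k}$. For $|\xi|\le\omega$ and $j>k$, these probabilities are at most $e^{-cj}$. Since $v$ is bounded and orthogonal to $h_0,\dots,h_k$, the Fourier transform of $f$ satisfies

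$$|\hat f(\xi)|\le Ce^{-ck},\qquad|\xi|\le\omega.\tag{11}$$

Choose a real Schwartz function $\zeta$ with integral 1 whose Fourier transform is supported in $(-1,1)$. Put $\zeta_\omega(t)=\omega\zeta(\omega t)$ and

$$W=1_{(0,\infty)}-1_{(0,\infty)}*\zeta.$$

The function $W$ is bounded and rapidly decreasing, and $F=F*\zeta_\omega+W(\omega\,\cdot)*f$.

By (11) and $|\hat f(\xi)|\le C|\xi|$, Fourier inversion gives $\|F*\zeta_\omega\|_\infty\le Cke^{-ck}$. The tails of $F$ and $\zeta$ show that the integral of $|F*\zeta_\omega|$ over $|t|>k$ is $o(1/\omega)$. Hence $\|F*\zeta_\omega\|_1=o(1/\omega)$.

Write $v_t(s)=v(t+s/\omega)$. Translating $\phi$ by $s/\omega$ changes it by at most $C|s|/\omega$ in $L^1$. Consequently, for fixed $U$,

$$\begin{aligned}\omega\int|F|&=\int\phi(t)\,|W*v_t(0)|\,dt+o(1)\\&=\int\phi(t)\,\frac1U\int_0^U|W*v_t(s)|\,ds\,dt+o(1).\end{aligned}\tag{12}$$

Fix $t$, and let $v_\infty$ be any weak* limit point of $v_t$ as $k\to\infty$. Let $\psi$ be a Schwartz function with Fourier transform supported in $(-1,1)$. By (11),

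$$\int\psi(s)f(t+s/\omega)\,ds=O(\omega e^{-ck}).$$

Along the subsequence, the left side tends to $\phi(t)\int\psi v_\infty$. Thus the Fourier transform of $v_\infty$ vanishes on $(-1,1)$.

It follows that $G=W*W*v_\infty$ is bounded, has the same spectral gap, and satisfies $G'=W*v_\infty$ and $G''=v_\infty$. Along the subsequence, $W*v_t\to G'$ pointwise and boundedly. The upper limit of the inner average in (12) is therefore bounded by the right side of (8).

Apply Fatou's lemma to (12), let $U\to\infty$, and use (9) and (10). We obtain

$$\limsup_{k\to\infty}\ (1-\eta)\sqrt{2k}\,b_k\le\frac\pi2\cdot\frac{1-\sqrt{p_0}}{1+\sqrt{p_0}}.$$

*Lower bound.* Now let $\bar p=\sqrt{p_0}$ and $\omega=(1+\eta)\sqrt{2k}$. Put $p_*=\bar p+(1-\eta)G_*''$. Let $g_*$ be the periodic function with $g_*'=\operatorname{sign}G_*'$ for which $p_*g_*$ has mean zero over a period. Integration by parts shows that the mean of $g_*$ is $(1-\eta)/\bar p$ times the mean of $|G_*'|$, which is $(1-\eta)\pi\kappa/(2\bar p)$.

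Set $\tilde p(t)=p_*(\omega t)$ and $\tilde g(t)=g_*(\omega t)/\omega$. Both $\tilde p-\bar p$ and $\tilde p\tilde g$ have Fourier series with bounded coefficients at the nonzero multiples of $\omega$. Each $h_j$ is an eigenfunction of the Fourier transform. In the notation of Lemma 3, therefore,

$$\Delta_1+\Delta_2\le C\max_{j\le k}\sum_{l\ne0}|h_j(l\omega)|.$$

Mehler's formula states that, for $\delta>0$,

$$\sum_je^{-2\delta j}h_j(\xi)^2=\{\pi(1-e^{-4\delta})\}^{-1/2}\exp(-\xi^2\tanh\delta).$$

Choose $\delta$ so small that $(1+\eta)^2\tanh\delta>\delta$. Then $|h_j(\xi)|\le Ce^{-c\xi^2}$ for $j\le k$ and $|\xi|\ge\omega$, and so $\Delta_1+\Delta_2\le Ce^{-ck}$.

The function $\tilde p$ stays a fixed distance inside $[p_0,1]$. For large $k$, Lemma 3 gives $(p,g)\in\mathcal F_k$ with $\|g-\tilde g\|_\infty$ exponentially small in $k$. Also, $E\tilde g(Z)$ differs from the period average of $\tilde g$ by $O(e^{-\omega^2/2})$. By the case of equality in (9),

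$$\liminf_{k\to\infty}\ (1+\eta)\sqrt{2k}\,b_k\ge(1-\eta)\,\frac\pi2\cdot\frac{1-\sqrt{p_0}}{1+\sqrt{p_0}}.$$

Letting $\eta\to0$ in the two bounds gives the limit. Since $b_k$ is nonincreasing in $k$, every $b_k$ is positive. ∎

The pairs just constructed have $\sup p<1$ and $\|g\|_\infty=O(k^{-1/2})$. The arguments for parts (i) and (ii) of Theorem 2 use only (1), $\sup p<1$ and $M\ge2L\|g\|_\infty$. They therefore apply to these pairs for any fixed $M$ once $k$ is large. For all fixed $L$, $M$ and $p_0$, the upper and lower bounds are thus both

$$\{1+o(1)\}\,\frac{\pi L}{4\sqrt\alpha}\cdot\frac{1-\sqrt{p_0}}{1+\sqrt{p_0}},$$

where first $d\to\infty$ and then $\alpha\to\infty$.

These results have three limitations. First, Theorem 2 concerns two restricted classes of estimators, and $\hat\theta_I$ is not shown to belong to either. As is usual for such bounds, the theorem is evidence for hardness against all polynomial-time algorithms but does not prove it. Second, the number of imputation classes grows very quickly with $J$, so Theorem 1 establishes what is attainable rather than a practical method. Third, we do not treat $\alpha\le1$ or integer values of $2\alpha$.
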